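# Limits of Hierarchical Switch Expansion: A Polylogarithmic Arity Threshold for Joint Routing and Switch Placement on Layered Floorplans

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical switch expansion, proposed by Gailhard et al. as a search space for reinforcement learning in chip design, builds a network by repeatedly splitting one switch in two. The objective is wirelength plus $\lambda$ times route length. We determine the worst-case quality of this search space on layered floorplans, and we bound how many ways a switch must split for it to become near-optimal.

Fix $\lambda,\varepsilon>0$. We construct three-layer floorplans with $n$ communication pairs on which every reachable solution costs at least $1+1/\lambda-\varepsilon$ times the optimum. This holds even with unlimited switches and with expansions into $c\log n$ switches. The factor $1+1/\lambda$ is tight, since it can be guaranteed without sharing any wire. Conversely, on every floorplan, one initial expansion into at most $(\log n)^C$ switches, followed by binary expansions, reaches a $(1+\varepsilon)$-approximation within the original switch budget. The constants $c$ and $C$ depend only on $\lambda$ and $\varepsilon$.

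Exact optimality can require arity of the order of the square root of the switch budget, already on one layer with $\lambda=\frac12$. In particular, the published claim that binary expansion always reaches an optimum is false.

## 1 Introduction

On-chip networks save wire by letting many communications use the same connections. Choosing these connections, the switches at their ends and the routes through them is a hard combinatorial problem. Learning-based methods approach it by building a solution through a sequence of small decisions. The permitted decisions then bound the quality of the result, however well the policy is trained.

Gailhard et al. [1] start from one switch that carries every communication. Each step splits a switch in two, places both, and locally updates the affected routes. They prove that these steps keep the routing valid, and they state that an optimum always remains reachable. Their physical model has a single layer. They present it as a basis for richer models and list routing layers among the features left out.

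We ask how far this approach can be taken. We consider floorplans with one or more layers, and we let an expansion create up to $q$ switches. The *arity* $q$ interpolates between the construction of [1], where $q=2$, and unrestricted search, where $q$ equals the switch budget $S_{\max}$. For $n$ communication pairs and route-length weight $\lambda>0$, we obtain three results.

- **Logarithmic arity can lose the whole benefit of sharing.** On three-layer floorplans, whose blockages may overlap, the worst-case ratio between the best reachable solution and the optimum is exactly $1+1/\lambda$ for every fixed arity. This is $3$ for the weight used in [1], and it is unbounded as $\lambda\to0$. A ratio of $1+1/\lambda-\varepsilon$ persists up to arity $c(\lambda,\varepsilon)\log n$, even with unlimited switches (Section 4.2).

- **Polylogarithmic arity is near-optimal.** On every floorplan, arity $(\log n)^{C(\lambda,\varepsilon)}$ gives ratio $1+\varepsilon$ without additional switches. Only the first expansion has to be non-binary (Section 4.3).

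- **Exactness needs polynomial arity.** In the single-layer model of [1] with $\lambda=\frac12$, arity $\sqrt{S_{\max}}/8$ can miss every optimum. This contradicts Proposition 4.8 of [1], and we locate the gap in its proof (Section 4.4).

## 2 Related Work

**Classical methods.** Lin et al. [2] formulated obstacle-avoiding Steiner routing on several layers, and we use their kind of floorplan. Without a switch budget, our objective is a case of buy-at-bulk network design. Tree embeddings approximate that problem within a logarithmic factor [3, 4]. Chekuri and Jain [5] approach its nonuniform version through hop-constrained network design, and Gholami and Hajiaghayi [6] obtain a logarithmic factor for that version. These guarantees lose factors that grow with the instance, whereas our upper bound loses only $1+\varepsilon$.

Several of our tools come from this literature. Andrews [7] uses high girth to make a route either follow a designated path or become long. Random graphs with high girth and sparse small subgraphs go back to Erdős, and Arora et al. [8] use essentially the form that we need. Our choice of a scale by doubly exponential growth follows the idea behind near-additive spanners [9, 10] and Seymour's region growing [11].

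**Hierarchical and learning-based methods.** The closest work is [1], from which we take the problem, the binary operations and a tie-breaking device. It also surveys learned constructions of Steiner trees. The cost of requiring nested solutions has been studied in clustering [12]. Our requirement is that routes visit clusters contiguously, which resembles convexity of cuts [13], except that the routes can also be chosen.

Our question concerns what a search space contains, so the lower bounds need no complexity assumption. We know of no earlier published bound on expansions of higher arity or on switch expansion with several layers.

## 3 Problem Formulation

**Notations.** Logarithms have base $2$ unless a base is shown. We write $\kappa=1+1/\lambda$. The closed ball with center $x$ and radius $\rho$ is $B(x,\rho)$.

**Basic definitions.** A *metric graph* is a graph whose edges are segments of given positive lengths. Its points include the interior points of edges, and distances are lengths of shortest paths.

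### 3.1 Problem Setting

A *floorplan* is a stack of copies of a rectangle $\Omega$, called layers. Each layer has its own rectangular blockages, which may overlap. A point of a layer is *free* if it is in the interior of none of them. A wire runs rectilinearly through free points. It may pass between adjacent layers at a location free on both, which adds a fixed via length $\gamma\ge0$. Let $d$ be the resulting shortest-path distance. All nodes lie in one connected component of the free space. With one layer, this is the model of [1].

An instance specifies fixed initiators and targets, together called *terminals*, a set $\mathcal R$ of $n$ initiator–target pairs, and a budget $S_{\max}$. A *solution* places a set $\mathcal S$ of switches at free points and gives each pair a route. A route is a simple sequence of nodes from the initiator to the target. It has at least one intermediate node, and all its intermediate nodes are switches. The solution is *feasible* if $|\mathcal S|\le S_{\max}$. Nodes have no size and may share a position.

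### 3.2 Objective

A *wire* of a solution is an unordered pair $\{u,v\}$ of nodes that are consecutive on some route. Its length is $d(u,v)$. The wirelength $L_{\rm wire}$ counts each wire once, and the route length $L_{\rm route}$ counts it once for each route that uses it. The cost is
$$J=L_{\rm wire}+\lambda L_{\rm route},\qquad\lambda>0 .$$
The least cost of a feasible solution is denoted by $\mathrm{OPT}$.

## 4 Method

**Overview.** We first describe the reachable solutions combinatorially. We then state the lower bound, the upper bound and the obstruction to exactness. Appendix A contains the proofs.

### 4.1 Switch Expansion of Higher Arity

**Definition 4.1 (Expansion of arity $q$).** An expansion of arity $q\ge2$ replaces a switch $s$ by between $2$ and $q$ new switches, placed freely. Each route through $s$ replaces $s$ by any nonempty sequence of distinct new switches. A solution is *$q$-reachable* if such expansions produce it from one freely placed switch that carries all routes. We write $\mathrm{OPT}_q$ for the least cost of a feasible $q$-reachable solution.

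For $q=2$, the possible sequences are $(s_1)$, $(s_2)$, $(s_1,s_2)$ and $(s_2,s_1)$. These are the four refinements of [1].

**Definition 4.2 (Compatible hierarchy).** A *hierarchy of arity $q$* is a rooted tree with leaf set $\mathcal S$ whose internal nodes have between $2$ and $q$ children. The leaves below a node form a *cluster*. The hierarchy is *compatible* with a solution if, for every route and every cluster, the switches of the route that lie in the cluster are consecutive on the route.

**Proposition 4.3 (Reachability).** *A solution is $q$-reachable if and only if it has a compatible hierarchy of arity $q$. Moreover, $\mathrm{OPT}_q\le(1+1/\lambda)\,\mathrm{OPT}$ for every instance and every $q\ge2$.*

The inequality comes from sending each route directly from its first switch to its last, and charging it for all its wires. It takes no credit for sharing.

### 4.2 A Tight Lower Bound up to Logarithmic Arity

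On layered floorplans, this simple guarantee cannot be improved.

**Proposition 4.4 (Loss of sharing).** *For all $\lambda,\varepsilon>0$ there is $c>0$ with the following property. For every via length and infinitely many $n$, there is a three-layer instance with $n$ pairs on which every $q$-reachable solution with $2\le q\le c\log n$ has cost at least*
$$\left(1+\frac1\lambda-\varepsilon\right)\mathrm{OPT}.$$
*The bound also holds for solutions that exceed the switch budget.*

Together with Proposition 4.3, this gives $\sup\mathrm{OPT}_q/\mathrm{OPT}=1+1/\lambda$ over three-layer instances, for every fixed $q\ge2$.

In the construction, each communication is meant to cross $\Theta(\log n)$ long channels, and an average channel serves many communications. Any hierarchy divides the switches into small groups such that a route changes group only $O(q)$ times. The channels served by one group form nearly a forest, so routes that stay in a group for many steps can rarely meet there. Almost every channel crossing then needs its own wire.

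### 4.3 Near-Optimality with One Wide Expansion

Raising the arity to a fixed power of $\log n$ removes almost all of the loss.

**Proposition 4.5 (Polylogarithmic arity suffices).** *Let $\lambda>0$, $0<\varepsilon\le1$ and $n\ge4$. There is an integer*
$$q=(\log n)^{O\left((\kappa/\varepsilon)\log(2\kappa/\varepsilon)\right)}$$
*such that the following holds on every floorplan. For each solution with $n$ pairs and cost $J$, there is a $q$-reachable solution of cost at most $(1+\varepsilon)J$ that uses only switches of the given solution, at the same positions. All its expansions after the first are binary. In particular, $\mathrm{OPT}_q\le(1+\varepsilon)\,\mathrm{OPT}$.*

The implied constant is absolute. Since no switch moves, the result also applies when placements are restricted to the Hanan grid, as in [1].

The proof establishes a structural fact about networks in any metric. At a small increase in cost, the switches can be partitioned into paths, called *lines*, so that each route uses polylogarithmically many lines, each in one stretch. The first expansion distributes the lines at random among $q$ switches. Binary expansions then unfold the lines.

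### 4.4 Exact Optimality

Proposition 4.5 does not extend to $\varepsilon=0$ with any polylogarithmic arity, even in the original model.

**Proposition 4.6 (Exactness needs polynomial arity).** *Let $\lambda=\frac12$. For infinitely many $k$, there is a single-layer instance with disjoint blockages, $k^{O(1)}$ pairs and $S_{\max}=k$ such that*
$$\mathrm{OPT}_q\ge\left(1+\frac1{10k^2}\right)\mathrm{OPT}\qquad\text{for all }2\le q\le\sqrt k/8 .$$

**Remark 4.7.** The case $q=2$ contradicts Proposition 4.8 of [1]. Its proof shows that, in some optimal solution, routes through the same two switches agree between them. It then contracts pairs of switches and keeps using this property, which contraction does not preserve. For example, the switch sequences $(a,b)$, $(a,x,c)$ and $(b,y,c)$ have the property. Contracting $a$ and $b$ into $s$ produces $(s,x,c)$ and $(s,y,c)$, which do not. The Hanan-grid and validity propositions of [1] do not depend on this step.

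## 5 Results and Discussion

The table summarizes the bounds for fixed $\lambda$ and $\varepsilon$.

| Arity $q$ | Floorplans | Ratio $\mathrm{OPT}_q/\mathrm{OPT}$ |
|---|---|---|
| any $q\ge2$ | all | at most $1+1/\lambda$ |
| $q\le c\log n$ | three layers | can be at least $1+1/\lambda-\varepsilon$ |
| $q\ge(\log n)^C$ | all | at most $1+\varepsilon$ |
| $q\le\sqrt{S_{\max}}/8$ | one layer, $\lambda=\frac12$ | can exceed $1$ |

On layered floorplans, the arity needed to guarantee any fixed ratio strictly between $1$ and $1+1/\lambda$ is therefore $(\log n)^{\Theta(1)}$.

### 5.1 Limitations

We do not determine the exponent of this threshold. Proposition 4.4 uses overlapping blockages and three layers, of which the middle one only carries vias. We do not claim it for fewer layers. Our instances are large and say nothing about the budgets of two to five switches tested in [1]. Proposition 4.5 shows that a good solution is reachable, but not that a policy will find it.

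## 6 Conclusion

On layered floorplans, switch expansion of bounded arity has the same worst-case guarantee as giving every communication private wires. Neither more training nor more switches can change this. One expansion of polylogarithmic arity at the start brings the search space within any fixed factor $1+\varepsilon$ of the optimum.

# Appendix

## A Proofs

### A.1 Reachability

**Proposition 4.3 (restated).** *The $q$-reachable solutions are those with a compatible hierarchy of arity $q$, and $\mathrm{OPT}_q\le\kappa\,\mathrm{OPT}$.*

*Proof.* Given a sequence of expansions, make each expanded switch the parent of the switches that replace it. While a switch $s$ exists, it occurs at most once on each route. Every later expansion replaces one entry by a block of its children. The descendants of $s$ therefore stay consecutive, and the hierarchy is compatible.

Conversely, take a compatible hierarchy. For a partition of $\mathcal S$ into clusters, write each route as the sequence of parts that it visits. By compatibility, no part is repeated. Replacing one part by its children is thus an expansion of arity $q$. Refining $\{\mathcal S\}$ down to singletons, and giving each leaf its required position, produces the solution.

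For the inequality, take a feasible solution and keep only the first and last switch of each route. Routes with at most two switches are compatible with every hierarchy. Route length does not increase, by the triangle inequality, and wirelength never exceeds route length. The new cost is at most $(1+\lambda)L_{\rm route}\le\kappa J$. ∎

### A.2 Loss of Sharing

**Proposition 4.4 (restated).** *For fixed $\lambda,\varepsilon>0$, some $c>0$ and infinitely many $n$, there is a three-layer instance with $n$ pairs on which every solution reachable with arity at most $c\log n$ costs at least $(\kappa-\varepsilon)\mathrm{OPT}$, whatever its number of switches.*

*Proof.* We first build an instance on a metric graph, and then draw it as a floorplan. Choose $\eta\in(0,\frac12)$ with
$$\frac{1+\lambda-2\eta}{\lambda+(2+\lambda)\eta}>\kappa-\varepsilon. \tag{1}$$
Put $D=8/\eta$. Choose $\alpha>0$ with $2D\alpha\le1$ and $e(2D)^{1+\eta}\alpha^\eta\le\frac1{10}$.

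**Lemma A.1 (Locally sparse graphs).** *For all large $N$, there is a connected simple graph $X$ with even degrees, $\nu$ vertices and $m$ edges such that:*

*(a) $\nu>\alpha N$ and $2\nu/\eta\le m\le DN$;*

*(b) every cycle has more than $g=\frac12\log_DN$ edges;*

*(c) every set $U$ of at most $\alpha N$ vertices spans at most $(1+\eta)|U|$ edges.*

*Proof.* Take a random graph on $N$ vertices with edge probability $D/N$. With probability $1-o(1)$, it has between $(D-1)N/2$ and $DN$ edges. The expected number of cycles with at most $g$ edges is at most $\sum_{1\le j\le g}D^j\le2\sqrt N$. With probability at least $9/10$, there are at most $20\sqrt N$ such cycles.

For $1\le u\le\alpha N$, put $f=\lceil(1+\eta)u\rceil$. The probability that some $u$ vertices span at least $f$ edges is at most
$$\binom Nu\binom{\binom u2}{f}\Big(\frac DN\Big)^f\le\Big(\frac{eN}u\Big)^u\Big(\frac{2Du}N\Big)^{(1+\eta)u}\le10^{-u}.$$
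These probabilities sum to at most $1/9$. Hence some outcome has the stated edge count, has few short cycles, and satisfies (c).

Delete an edge from each short cycle. Then keep only a maximal family of edge-disjoint cycles. The edges discarded in this second step form a forest. All degrees are now even, and for large $N$ at least $(D/2-2)N\ge2N/\eta$ edges remain. Let $X$ be a component with the largest ratio of edges to vertices. This ratio is at least $2/\eta>1+\eta$, so (c) forces $\nu>\alpha N$. ∎

**The instance on a metric graph.** Orient $X$ along an Euler tour. Replace each vertex $u$ by an edge $u^-u^+$ of length $1$, called a *channel*. Replace each oriented edge $uv$ by an edge $u^+v^-$ of length $\eta$, called a *connector*. Let $G$ be the resulting metric graph, and put
$$\ell=\Big\lfloor\frac{\eta g}{6\kappa}\Big\rfloor,\qquad n=\Big\lfloor\frac m\ell\Big\rfloor .$$
The connectors of a cycle of $G$ form a nonempty closed trail of $X$. Every cycle of $G$ therefore has length greater than $\eta g\ge6\kappa\ell$. Consequently,
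$$\text{every ball of radius }3\kappa\ell\text{ in }G\text{ is a tree.} \tag{2}$$

Cut the first $n\ell$ vertex visits of the tour into $n$ consecutive *blocks* of $\ell$ visits. By (b), each block $(u_1,\dots,u_\ell)$ is a path of $X$, and different blocks share no edge. For each block, create a pair with its own initiator at $u_1^-$ and its own target at $u_\ell^+$. Its *designated path* follows the channels and connectors of the block. This path has length between $\ell$ and $(1+\eta)\ell$. Set $S_{\max}=2\nu$.

Take $N$ large, so that $\ell\ge2/\eta$ and $n\ell\ge m/2\ge\nu/\eta$. The *reference solution* has a switch at each vertex of $G$ and follows the designated paths. Its cost is at most
$$\nu+\eta n\ell+\lambda(1+\eta)n\ell\le\big(\lambda+(2+\lambda)\eta\big)n\ell. \tag{3}$$

**Lemma A.2 (Grouping).** *Consider a hierarchy of arity $q$ whose switches have nonnegative weights of total at most $DN$. There are a partition of the switches into groups and a family $\mathcal C$ of at most $qD/\alpha$ clusters such that:*

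*(a) each group is a single switch or has weight at most $\alpha N$;*

*(b) for any two switches in different groups, some cluster of $\mathcal C$ contains exactly one of them.*

*Proof.* Let $V$ be the set of switches not yet grouped. While $V$ has weight greater than $\alpha N$, choose a minimal cluster $C$ such that $C\cap V$ has weight greater than $\alpha N$.

If $C$ is a single switch, make it a group and add it to $\mathcal C$. Otherwise, add every child $C'$ of $C$ to $\mathcal C$, and make each nonempty set $C'\cap V$ a group. These groups have weight at most $\alpha N$ by minimality. In both cases, remove $C$ from $V$. When the process stops, make the remaining switches, if any, a last group.

There are at most $D/\alpha$ rounds, and each adds at most $q$ clusters. The cluster that defines a group contains that group and is disjoint from all groups formed after it. This gives (b). ∎

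**Lemma A.3 (Cost of a hierarchy).** *If $q\le\eta\alpha\ell/(4D)$, every $q$-reachable solution on $G$ costs at least $(1+\lambda-2\eta)n\ell$. It may use any number of switches, at any points of $G$.*

*Proof.* Fix a compatible hierarchy. Realize each wire by one shortest path of $G$, and *label* it with one of its endpoints that is a switch. Each route becomes a walk in $G$. Call the route *short* if its length is at most $\kappa\ell$, and let $n'$ be the number of short routes. Every other route contributes at least $\lambda\kappa\ell=(1+\lambda)\ell$ to $\lambda L_{\rm route}$.

By (2), a short route and its designated path lie in a common tree. The route therefore visits every point of the designated path, and its first visits occur in the order of that path. In particular, its length is at least $\ell$.

Fix $\theta\in(0,1)$, and let $x_u$ be the point of channel $u$ at distance $\theta$ from $u^-$. Consider a short route $r$ with block $(u_1,\dots,u_\ell)$. Let $s(r,j)$ be the label of the first wire of $r$ that contains $x_{u_j}$. These wires occur in weakly increasing order along $r$ as $j$ increases, and so do their labels. By compatibility,
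$$\{j:s(r,j)\in C\}\text{ is an interval for every cluster }C. \tag{4}$$

Give each switch $s$ a weight equal to the number of pairs $(r,j)$ with $s(r,j)=s$. The total weight is $n'\ell\le DN$. Apply Lemma A.2. For a group $A$, define two sets, where $r$ ranges over the short routes and $(u_1,\dots,u_\ell)$ is the block of $r$:

- $U_A$ is the set of vertices $u_j$ with $s(r,j)\in A$;
- $E_A$ is the set of edges $u_ju_{j+1}$ with both $s(r,j)$ and $s(r,j+1)$ in $A$.

By (4), each cluster of $\mathcal C$ separates $s(r,j)$ from $s(r,j+1)$ for at most two values of $j$. A short route thus changes group at most $2qD/\alpha$ times. Since the blocks share no edge,
$$\sum_A|E_A|\ge n'\Big(\ell-1-\frac{2qD}\alpha\Big)\ge(1-\eta)n'\ell. \tag{5}$$

We claim that $|E_A|\le(1+\eta)|U_A|$. All edges of $E_A$ have both ends in $U_A$. If $A$ has weight at most $\alpha N$, then $|U_A|\le\alpha N$, and Lemma A.1(c) applies. Otherwise $A$ is a single switch $s$. Each point $x_u$ with $u\in U_A$ then lies on a wire of length at most $\kappa\ell$ that ends at $s$. The channels of $U_A$ and the connectors between them lie in $B(s,\kappa\ell+2)$, which is a tree by (2). Hence $U_A$ induces a forest in $X$, and the claim follows again.

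If $u\in U_A$, some wire labeled in $A$ contains $x_u$. Different groups give different wires. With (5), this shows that
$$\sum_u\#\{\text{wires containing }x_u\}\ge\sum_A|U_A|\ge\frac{1-\eta}{1+\eta}\,n'\ell\ge(1-2\eta)n'\ell .$$
The integral of the left side over $\theta\in(0,1)$ is at most $L_{\rm wire}$. Therefore
$$J\ge(1-2\eta)n'\ell+\lambda n'\ell+(1+\lambda)(n-n')\ell\ge(1+\lambda-2\eta)n\ell. \qquad∎$$

**Drawing the floorplan.** Number the vertices of $G$ by $1,\dots,a$ and its edges by $1,\dots,b$. Let $w_i$ be the length of edge $i$, and let $\sigma$ be a large scale factor. We prescribe the following free sets.

- On layer 1, vertex $j$ has a *bus* $[1,2b+2]\times[j,j+\frac12]$.
- On layer 3, edge $i$ with ends $j,j'$ has an *arch*. It consists of the legs $[2i,2i+\frac12]\times[j,y_i]$ and $[2i+1,2i+\frac32]\times[j',y_i]$, and the bar $[2i,2i+\frac32]\times[y_i,y_i+\frac12]$. Its *feet* are the bottom squares of side $\frac12$ of its legs. We choose $y_i>a+1$ so that the distance between the feet inside the arch is $\sigma w_i$. This is possible for all large $\sigma$.
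- On layer 2, only the squares directly below the feet are free.

The buses are pairwise disjoint, and so are the arches. Vias join each arch to the buses of its two ends and to nothing else.

Choose $\Omega$ to contain the drawing in its interior. To obtain these free sets from rectangular blockages, draw the grid through all corner coordinates, including those of $\Omega$. On each layer, consider every open cell, open grid edge or grid vertex in the interior of $\Omega$ that should not be free. Use the union of its one, two or four incident closed cells as a blockage. The interior of this blockage avoids the prescribed free set, because that set is a union of closed cells. The boundary of $\Omega$ stays free but is disconnected from the drawing.

Place the terminals at distinct points of the appropriate buses. Define a map $\psi$ from the drawing to $G$ as follows. Bus $j$ and the vias at its feet go to vertex $j$. Suppose a point of arch $i$ is at distance $z$, inside the arch, from the foot on bus $j$. It goes to the point of edge $i$ at distance $\min\{z/\sigma,w_i\}$ from $j$ along that edge.

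Then $\sigma\,d_G(\psi(x),\psi(y))\le d(x,y)$ for all points $x,y$ of the drawing. Applying $\psi$ to the positions of a solution changes neither its routes nor its compatible hierarchies. By Lemma A.3, every $q$-reachable solution on the floorplan with $q\le\eta\alpha\ell/(4D)$ costs at least $\sigma(1+\lambda-2\eta)n\ell$.

In the other direction, put the switches of the reference solution on their buses. Each wire is at most $\sigma$ times its length in (3), plus a constant that depends only on $b$ and $\gamma$. Hence
$$\mathrm{OPT}\le\sigma\big(\lambda+(2+\lambda)\eta\big)n\ell+O(1)\qquad\text{as }\sigma\to\infty .$$
By (1), the ratio exceeds $\kappa-\varepsilon$ for large $\sigma$.

Finally, $\ell=\Theta(\log N)$ and $\alpha N/\ell\le n\le DN$, with constants that depend only on $\lambda$ and $\varepsilon$. Thus $n\to\infty$, and $\eta\alpha\ell/(4D)\ge c\log n$ for a suitable $c>0$. ∎

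### A.3 Near-Optimality with One Wide Expansion

**Proposition 4.5 (restated).** *For $n\ge4$ and $0<\varepsilon\le1$, any solution of cost $J$ can be rerouted on its own switches at cost at most $(1+\varepsilon)J$, so that it has a compatible hierarchy that is binary below the root. The root has at most $(\log n)^{O((\kappa/\varepsilon)\log(2\kappa/\varepsilon))}$ children.*

*Proof.* Put $\eta=\varepsilon/(22\kappa)<\frac18$. Merge switches at distance zero and erase any resulting loops. This does not increase the cost. Let $H$ be the abstract metric graph formed by the switches and the wires between them. Write $d_H$ for its distance and $W$ for its total length. Between switches, $d\le d_H$.

As in [1], break ties between shortest paths of $H$ by giving its edges distinct powers of two as secondary weights. The selected paths are unique, and their subpaths are selected too. Hence
$$\text{two selected paths through switches }u,v\text{ agree between }u\text{ and }v. \tag{6}$$

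Let $a_r$ and $b_r$ be the first and last switch of route $r$. Let $P_r$ be the selected path between them, and put $T=\sum_r\operatorname{len}(P_r)$. We never change $a_r$ or $b_r$. The contribution $J_0$ of the wires at terminals, including their route length, therefore stays fixed. We have
$$J_0+W+\lambda T\le J. \tag{7}$$

Define
$$K=3/\eta,\qquad m=\lceil2\eta^{-1}\log\log n\rceil,\qquad\Delta=6\eta^{-9}\lceil\log(n/\eta)\rceil .$$
An *itinerary* for $r$ is a sequence of consecutive legs from $a_r$ to $b_r$. A leg is either a *jump* between two points of $H$, whose length is their distance $d_H$, or a *kept piece*, which is a closed subarc of $P_r$. Legs may end inside wires.

**Lemma A.4 (Itineraries).** *There are itineraries with at most $3K^{m+1}$ legs each such that:*

*(a) the itinerary of $r$ has length at most $(1+16\eta)\operatorname{len}(P_r)$;*

*(b) the distinct jumps, taken as unordered pairs, have total length at most $21\eta T$;*

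*(c) every kept piece meets at most $\Delta$ kept pieces that are at least as long as itself.*

*Proof.* If $\operatorname{len}(P_r)\le\eta T/n$, use a single jump. These jumps have total length at most $\eta T$. Divide the other routes into at most $\lceil\log(n/\eta)\rceil$ classes, each with path lengths in an interval $(L,2L]$. Fix one class, and let $T'$ be the total length of its paths.

*Choosing a scale.* Let $N(x,\rho)$ be the number of routes $r$ in the class for which $P_r$ meets the ball $B(x,\rho)$ of $H$. Put $N_0=\eta^{-6}$ and $\widetilde N=\max\{N,N_0\}$. Call $x$ *stable at radius $\rho$* if
$$\widetilde N(x,K\rho)\le\widetilde N(x,\rho)^{3/2}.$$
Consider the $m$ radii $LK^{-j}$ with $2\le j\le m+1$. Suppose $x$ is unstable at $u\ge1$ of them. Since $\widetilde N$ is monotone in the radius, $N_0^{(3/2)^u}\le n$. Hence $u\le2\log\log n\le\eta m$.

Integrate this bound over the paths of the class. For one radius $\rho$, the unstable points occupy total length at most $\eta T'$ on these paths. Fix that radius and put $s=\rho/\eta$. Then $K\rho=3s$ and $s\le\eta L$.

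*Cutting the paths.* Cut each path at arc lengths $\theta,\theta+s,\theta+2s,\dots$, where $\theta$ is uniform in $[0,s)$. The expected number of unstable cut points is at most $\eta T'/s$. Fix a value of $\theta$ for which the number is at most this bound. Each path has at most $2L/s+2\le K^{m+1}$ pieces.

Turn the first and last piece of each path into jumps. Their total length is at most $2\eta T'$. Do the same with all other pieces that have an unstable endpoint. Their total length is also at most $2\eta T'$.

Every remaining piece has length $s$ and two stable endpoints. Call it *dense* if $N(x,\rho)\ge N_0$ at both endpoints $x$. Keep the remaining pieces that are not dense.

*Bundling the dense pieces.* Among the endpoints of dense pieces, choose a maximal set of points at pairwise distances greater than $4\rho$. Call these points *hubs*. Assign to each endpoint $x$ of a dense piece a hub $p(x)$ within distance $4\rho$. Replace a dense piece from $x$ to $y$ by the jumps
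$$x\to p(x)\to p(y)\to y .$$
Their total length is at most $s+16\rho=(1+16\eta)s$. This proves (a) and the bound on the number of legs. The outer jumps have total length at most $8\eta T'$. Each middle jump has length at most $s+8\rho\le2s$, so it remains to count the distinct middle jumps.

Write $N_p=N(p,\rho)$ for a hub $p$. Suppose a shortest path meets the radius-$\rho$ balls around $z$ hubs, and choose one of its points in each ball. These points are pairwise more than $2\rho$ apart. Distances add along a shortest path, so the two extreme points are at least $2\rho(z-1)$ apart. It follows that
$$\sum_pN_p\le\sum_{r\text{ in the class}}\Big(\frac{\operatorname{len}(P_r)}{2\rho}+1\Big)\le\frac{T'}\rho. \tag{8}$$

Now fix a hub $p$, and consider the hubs $p'$ within distance $2s$ of it. Their radius-$\rho$ balls lie in $B(p,3s)$. By stability, at most $N_p^{3/2}$ paths of the class meet $B(p,3s)$. By the observation above, each meets at most $3s/\rho+1\le4/\eta$ of the small balls. Thus $\sum_{p'}N_{p'}\le(4/\eta)N_p^{3/2}$. The number of these hubs with $N_{p'}\ge N_p$ is therefore at most
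$$\frac4\eta N_p^{1/2}\le4\eta^2N_p,$$
where we used $N_p\ge\eta^{-6}$.

Charge each distinct middle jump to an endpoint with the smaller value of $N_p$. By (8), these jumps have total length at most $2s\cdot4\eta^2T'/\rho=8\eta T'$. All jumps of the class together have length at most $(2+2+8+8)\eta T'$. Summing over the classes and adding the initial $\eta T$ gives (b).

*Intersections of kept pieces.* Fix a kept piece $Q$ from any class. Consider a class whose piece length $s$ is at least $\operatorname{len}(Q)$, and suppose that one of its kept pieces $Q'$ meets $Q$. This piece has a stable endpoint $x$ with $N(x,\rho)<N_0$, where $N$ and $\rho$ refer to the class of $Q'$. Hence $N(x,3s)\le N_0^{3/2}=\eta^{-9}$.

Every kept piece of that class which meets $Q$ lies entirely in $B(x,3s)$. A shortest path has at most six pieces of length $s$ in this ball. The class therefore contributes at most $6\eta^{-9}$ pieces. Summing over the classes gives (c). ∎

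**Returning to the original switches.** For each wire of $H$, choose a uniformly random point on it. Let $\varphi$ send the points on each side of the chosen point to the endpoint on that side, and let $\varphi$ fix all switches.

A segment of length $z$ inside a wire of length $w$ has its ends sent to different switches with probability $z/w$. Summing along a shortest path gives
$$\mathbb E\,d_H(\varphi(x),\varphi(y))\le d_H(x,y). \tag{9}$$

For route $r$, list in order the endpoints of its legs and all switches on its kept pieces. Applying $\varphi$ gives a sequence $\Sigma_r$ of switches from $a_r$ to $b_r$. Two consecutive entries are equal, are adjacent in $H$, or are the images of the ends of a jump.

Let $F$ consist of the wires of $H$ and the images of all jumps. By (9) and Lemma A.4, with lengths measured in $d_H$,
$$\mathbb E\operatorname{len}(F)\le W+21\eta T,\qquad\mathbb E\sum_r\operatorname{len}(\Sigma_r)\le(1+16\eta)T. \tag{10}$$

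**Forming lines.** Order the kept pieces by nonincreasing length. Assign each switch to the first kept piece that contains it. A *line* is a maximal run of consecutive switches of a kept piece that are all assigned to that piece. A switch on no kept piece is a line by itself. The lines partition the switches, and each line is a shortest path of $H$.

A kept piece $Q$ meets at most $\Delta$ earlier pieces. By (6), each of them contains an interval of the switch sequence of $Q$. These intervals divide the sequence into at most $2\Delta+1$ runs. Within a run, all switches lie on the same earlier pieces, so all are assigned to one piece. By (6), they are also consecutive on that piece, and hence belong to one line.

The switches of $Q$ thus lie on at most $2\Delta+1$ lines. Allowing for the images of the endpoints of legs, each sequence $\Sigma_r$ meets at most
$$h=3K^{m+1}(2\Delta+3)$$
lines.

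Next, straighten $\Sigma_r$. From its first entry, follow the line of that entry to the last entry of $\Sigma_r$ on the same line. Take the next step of $\Sigma_r$ and repeat until $b_r$, its last entry, is reached. The result is a simple path from $a_r$ to $b_r$ that uses only wires of $F$. It meets at most $h$ lines, each in a single subpath. Its $d_H$-length has not increased, because lines are shortest paths.

**Building the hierarchy.** Color the lines independently and uniformly with $q=\lceil h^2/\eta\rceil$ colors. A given route meets two lines of the same color with probability at most $h^2/q\le\eta$. In that event, keep only its switches $a_r$ and $b_r$. This does not lengthen the route, and it adds a wire of length at most $\operatorname{len}(P_r)$. The expected added wirelength is at most $\eta T$.

Make the nonempty color classes the children of the root. If there is only one class, make it the root. Order the switches of each class by concatenating its lines, and split this order recursively into two intervals.

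A route without a repeated color meets each class in at most one stretch, along which it moves monotonically in that order. It therefore meets every cluster in consecutive switches. Every other route has at most two switches. The hierarchy is thus compatible, and it is binary below the root. The construction in Section A.1 turns it into one expansion of arity $q$ followed by binary expansions.

By (7), (10) and $d\le d_H$, the expected cost is at most
$$J_0+W+22\eta T+\lambda(1+16\eta)T\le J+22\eta(1+\lambda)T\le(1+22\eta\kappa)J=(1+\varepsilon)J .$$
Some outcome has cost at most this value.

Finally, $K^{m+1}\le K^2(\log n)^{2\eta^{-1}\log K}$. Since $\log n\ge2$, every fixed power of $1/\eta$ is at most $(\log n)^{O(\log(1/\eta))}$. Hence $q=(\log n)^{O(\eta^{-1}\log(1/\eta))}$, as required. ∎

### A.4 Exact Optimality on One Layer

**Proposition 4.6 (restated).** *For $\lambda=\frac12$ and infinitely many $k$, a single-layer instance with disjoint blockages, $k^{O(1)}$ pairs and budget $k$ has $\mathrm{OPT}_q\ge(1+1/(10k^2))\mathrm{OPT}$ for all $2\le q\le\sqrt k/8$.*

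*Proof.* Let $p\ge11$ be prime, and let $X$ be the point–line incidence graph of the projective plane of order $p$. It has $k=2(p^2+p+1)$ vertices, is bipartite and $(p+1)$-regular, and has no $4$-cycle. Let $m_1$ be its number of edges and $m_2$ its number of unordered pairs at distance two. Put $A=\frac52m_1+m_2$. Then $A\le\frac52\binom k2$, so $8A+1\le10k^2$.

**The instance.** In $[0,k+1]\times[0,2U+2]$, place the blockages $[j+\frac14,j+\frac34]\times[1,2U+1]$ for $1\le j<k$. Give vertex $j$ of $X$ the *site* $(j,U+1)$. Distinct sites $j,j'$ are at distance $2U+|j-j'|$. Take $U\ge4kA$ and divide all lengths by $2U$. All distances between sites then lie in $[1,1+1/(8A)]$.

Create the following pairs, each with its own two terminals placed at sites:

- three pairs between the ends of each edge of $X$;
- one pair between any two vertices at distance two in $X$;
- $M=16(A+1)^2$ pairs at each site, with both terminals at that site.

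Set $S_{\max}=k$. Placing a switch at each site and routing along $X$ shows that $\mathrm{OPT}\le A+\frac18$.

**Structure of cheap solutions.** Consider a feasible solution of cost at most $A+\frac14$. If a site is at distance $z$ from the nearest switch, its $M$ local pairs contribute at least $Mz$ to the cost. Every site therefore has a switch within distance $\delta=1/(16(A+1))$. These $k$ switches are distinct and exhaust the budget, so each node belongs to exactly one site.

Call a wire *long* if its ends belong to different sites. Let $\widehat J$ be the number of long wires plus half the number of their traversals. A long wire has length at least $1-2\delta$, and $(1-2\delta)(A+\frac12)>A+\frac14$. Since $2\widehat J$ and $2A$ are integers, it follows that $\widehat J\le A$.

Charge to each pair of distinct sites $\{u,v\}$ the long wires between them, and half the long traversals of the routes whose terminals are at $u$ and $v$. The charges satisfy these lower bounds.

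| Pair $\{u,v\}$ | With a wire between $u$ and $v$ | Without such a wire |
|---|---|---|
| edge of $X$ | $5/2$ | $3$ |
| at distance two in $X$ | $3/2$ | $1$ |
| any other pair | $1$ | $0$ |

The smaller entries sum to $A$ over all pairs, so each must be attained. Thus each edge of $X$ has exactly one long wire, used by its three routes, and there are no other long wires. A wire at a terminal carries only one route, so every long wire joins two switches.

Each distance-two route has exactly two long traversals, and its ends have a unique common neighbor in $X$. Hence, for every path $u,v,w$ of $X$, some route visits the switches of $u,v,w$ consecutively, in this order or its reverse.

**No compatible hierarchy.** Suppose this solution has a compatible hierarchy of arity $q\le\sqrt k/8\le p/4$. The children of the root partition the vertices of $X$ into at least $2$ and at most $q$ parts. A vertex cannot have two neighbors in the same part other than its own, because the corresponding route would leave that part and return.

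Each part therefore induces a subgraph of minimum degree at least $t=p+2-q\ge\frac34p+2$. This subgraph is bipartite and has no $4$-cycle. Counting the vertices at distance zero or two from a vertex shows that each side has at least $1+t(t-1)$ vertices. The part thus has at least
$$2+2t(t-1)>\tfrac98p^2+3p>k/2$$
vertices. This is impossible for two disjoint parts.

Every feasible $q$-reachable solution therefore costs more than $A+\frac14$, and
$$\frac{\mathrm{OPT}_q}{\mathrm{OPT}}\ge\frac{A+1/4}{A+1/8}=1+\frac1{8A+1}\ge1+\frac1{10k^2}. \qquad∎$$
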